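# The Memory of Sequential Price Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a sequential price mechanism must remember when the valuations of $n$ unit-demand agents for $m$ items are correlated. Brero, Eden, Gerstgrasser, Parkes and Rheingans-Yoo bounded this memory up to a constant factor, for exactly optimal policies. We find the exact number of states that welfare-optimal policies need in addition to the sets of remaining agents and items. We then show that approximation has a threshold at $n\approx m^2\log m$. Well below the threshold, a policy that lacks any fixed fraction of the required bits can guarantee only a vanishing fraction of the optimal welfare or revenue. Well above it, the remaining agents and items alone support a $(1-o(1))$-optimal policy, for every prior and every nonnegative objective.

## 1 Introduction

A sequential price mechanism (SPM) approaches agents one at a time and lets each of them shop among the unsold items at posted prices. When valuations are correlated, every purchase says something about the agents still to come. A designer who learns such a mechanism must therefore decide which summary of the past to give the policy.

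Brero et al. [2021] formulated the design of SPMs as a partially observable Markov decision process (POMDP) and studied this question. Their main theorem states that the current allocation and the set of remaining agents always support an optimal policy. It also states that, for some unit-demand prior, optimal policies need $\Omega(\min\{n,m\}\log\max\{n,m\})$ bits. They conclude that knowing the remaining agents and items is not enough in general.

This lower bound concerns exact optimality. It leaves open whether a much smaller statistic always achieves 99% of the optimum, or even 1%. For a learned policy, approximation is the relevant standard.

**Our Contribution.** Logarithms are in base 2. Throughout, we write

$$k=\min\{n,m\},\qquad B=k\log n,\qquad \lambda=\frac{kB}{n}.$$

A policy sees the remaining agents and items for free, and we count the additional bits $S$ that it uses.

We first show that welfare-optimal policies need, in the worst case, exactly $(n-2)(n-3)\cdots(n-1-r)$ states, where $r=\min\{n-2,m-1\}$ (Theorem 1). This amounts to $(1+o(1))B$ bits as $k\to\infty$.

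Our main result (Theorem 2) gives the fraction of the optimal SPM's value that can be guaranteed with $0\le S\le(1-\varepsilon)B$ bits, for any fixed $\varepsilon>0$:

| Market | Welfare | Revenue |
|---|---|---|
| $n=o(B)$ | $\Theta(1/n)$ | $2^{S-(1+o(1))B}$ |
| $n\ge 6B$ and $\lambda$ large | $2^{-\Theta(\min\{\lambda,\log n\})}$ | $2^{-\Theta(\lambda)}$ |
| $\lambda\to0$ | $1-O(\lambda)$ | $1-O(\lambda)$ |

The guarantee tends to zero if and only if $n\to\infty$ and $n=o(m^2\log m)$. When $n=m$, for example, 99% of the bits give a welfare guarantee within a constant factor of letting one fixed agent choose for free. When $n\gg m^2\log m$, no additional bits are needed for near-optimality.

Our lower bounds hold for randomized policies and arbitrary statistics of the history. Constant-factor approximation remains impossible when values lie in $[0,1]$ and the optimum is bounded away from zero (Proposition 3). We also treat the accounting of Brero et al., in which the remaining agents and items are not free. There we obtain their bound with the sharp leading constant $1$, and show that it applies to every policy with a welfare guarantee of $\omega(1/n)$ (Proposition 4).

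**Further Related Work.** The closest work is Brero et al. [2021], and we know of no later improvement of their bound. We use their observation that a deterministic policy can be replayed from its allocation, and their idea of making a price depend on a random matching. Their lower bound is proved in detail for $m>2n$. The argument for $m=O(n)$ counts $\Omega(m^n)$ matchings, which do not exist when $n\gg m$. Theorem 1 covers this range.

Adamczyk et al. [2015] show that posted prices cannot approximate the revenue of the optimal auction under correlation. Like them, we use the standard device of an equal-revenue distribution over many scales, although our benchmark is the optimal SPM. Penumatsa and Udwani [2026] give approximation algorithms for selling one item to correlated buyers, a case in which adaptivity does not help.

Zhang and Conitzer [2021] show that memoryless dynamic mechanisms can be arbitrarily worse than history-dependent ones. Kutay et al. [2026] give lower bounds for finite-memory control of general POMDPs. The idea that a policy can store information in its environment appears in Peshkin et al. [1999], where dedicated memory bits are supplied. Our positive result uses the agents themselves as a write-once memory, in the sense of Rivest and Shamir [1982], and the issue is what this costs.

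## 2 Preliminaries

**Economic Framework.** There are $n\ge4$ agents and $m\ge2$ items. Agent $i$ has a valuation $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. It is *unit-demand* if each bundle is worth as much as its best item. The profile $\mathbf v$ is drawn from a known prior with finite support and arbitrary correlations. An outcome consists of an allocation and payments. Its *welfare* is the total value of the allocation, and its *revenue* is the total payment.

**Sequential Price Mechanisms.** In each round, the policy takes an *action*: it selects an unvisited agent and posts a price in $[0,\infty]$ for each unsold item. An infinite price stands for any price above all values. The agent buys a utility-maximizing bundle, breaking ties first toward fewer items and then by a fixed order. Thus a unit-demand agent buys at most one item, and only at positive utility. The mechanism ends when no agents or no items remain.

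The *history* is the sequence of past actions and responses. The *residual setting* is the pair consisting of the unvisited agents and the unsold items. We write $\mathrm{OPT}$ for the supremum of the expected objective over all policies.

**Lemma 1** (Replay; Brero et al. [2021]). *For a deterministic policy, the allocation and the number of completed rounds determine the history.*

Indeed, the history so far determines the next action, and the allocation shows what the selected agent bought.

**Memory Framework.**

**Definition 1** (Width). A deterministic policy has *width* at most $K$ if, for each residual setting, it takes at most $K$ distinct actions at histories with that residual setting. A policy *uses $S$ bits* if it is a distribution over deterministic policies of width at most $2^S$.

Equivalently, the action depends on the residual setting, a random seed, and a statistic of the history with at most $2^S$ values. We do not require that the statistic can be updated online. Our lower bounds therefore cover recurrent policies with $S$ bits of state as a special case.

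**Definition 2** (Guarantee). Let $\alpha_{\rm wel}(n,m,S)$ be the infimum, over unit-demand priors with $\mathrm{OPT}>0$, of the best fraction of $\mathrm{OPT}$ achievable with $S$ bits under the welfare objective. Define $\alpha_{\rm rev}(n,m,S)$ in the same way for revenue.

We always have $\alpha_{\rm wel}\ge1/n$: begin with zero prices and the agent whose favorite item has the largest expected value. We write $(t)_j=t(t-1)\cdots(t-j+1)$.

## 3 Characterization Results

We begin with exact optimality, for which the required width can be determined precisely.

**Theorem 1.** *Let $r=\min\{n-2,m-1\}$. The least $K$ such that every unit-demand prior has a welfare-optimal policy of width at most $K$ is $(n-2)_r$. For arbitrary valuations, and already for additive ones, it is $(n-2)^{m-1}$. Randomization does not reduce either number.*

*Proof.* There are finitely many maps from the support of the prior to allocations, so a deterministic welfare-optimal policy exists. We may assume that it posts zero prices in round $n$, so its action in that round depends only on the residual setting.

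At any earlier decision, $t\le n-2$ agents have been visited and $j\le m-1$ items have been sold. By Lemma 1, the history is determined by the residual setting and the map from sold items to their buyers. There are at most $(t)_j\le(n-2)_r$ such maps with unit demand, and at most $(n-2)^{m-1}$ in general.

For the unit-demand lower bound, take $n-2$ *signal agents*, two *bidders*, $r$ *signal items* and one *prize*. All values not specified below are zero. Number the injections from signal items to signal agents by $\theta\in[N]$, where $N=(n-2)_r$. The prior is uniform over two kinds of profiles.

- In an *ordinary* profile with index $\theta$, each signal item is worth $1$ to the agent it is mapped to. The bidders value the prize at $\theta$ and $\theta+1$, in either order.
- An *exceptional* profile is an ordinary profile in which one signal agent also values the prize at $N+3$.

Consider the policy that visits the signal agents with price $0$ on signal items and $N+1$ on the prize. If the prize is unsold, the policy has learned $\theta$, and it offers the prize to the bidders at $\theta+\frac12$. This is efficient on every profile. Hence every optimal policy is efficient on every profile, and so is almost every deterministic component of an optimal randomized policy.

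Fix such a deterministic policy and an index $\theta$. Let $h_\theta$ be the history at which it first selects a bidder, say $i$, on the two ordinary profiles with that index. Bidder $i$ must buy when her value is $\theta+1$ and refuse when it is $\theta$. The price of the prize at $h_\theta$ therefore lies in $[\theta,\theta+1)$.

Suppose some signal agent is unvisited at $h_\theta$. Make that agent exceptional and give $i$ the higher value. The policy still reaches $h_\theta$ and sells the prize to $i$, which is inefficient. So all signal agents have been visited at $h_\theta$, and by efficiency all signal items have been sold. The $N$ histories $h_\theta$ thus share one residual setting and require distinct actions.

For additive valuations, use $m-1$ signal items and let $\theta$ range over all maps from signal items to signal agents. The argument is unchanged. ∎

## 4 Approximating Optimal SPMs

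Theorem 1 applies however large $n$ is. With many agents, though, a policy can afford to set a few of them aside. By visiting some of these at infinite prices, it can write its history into the residual setting.

**Proposition 1.** *Suppose $n\ge6B$, and allow arbitrary valuations. For every deterministic policy $\pi$, there is a policy using zero bits that, on each valuation profile, produces the outcome of $\pi$ with probability at least $2^{-5\lambda}$.*

*Proof.* The assumption implies $k=m$. Give the agents distinct names of $b=\lceil\log n\rceil$ bits. Reserve a uniformly random set $R$ of $m(b+1)\le2B$ agents. Split $R$ into one *register* per item, each with $b$ data agents and one flag agent. Let $\pi_R$ be the policy on the other agents that simulates $\pi$, answering every visit to $R$ with the empty bundle.

We implement $\pi_R$ with width one. Call an item *pending* if it is sold and its flag agent is unvisited. While some unreserved agent is unvisited, we act as follows.

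- If no item is pending, take the next action of $\pi_R$.
- Otherwise, consider the least pending item. Visit, at infinite prices, the first unvisited data agent in its register whose position is a $1$ in the buyer's name. If there is none, visit its flag agent at infinite prices.

Once all unreserved agents have been visited, visit the rest in a fixed order at infinite prices.

Until that final stage, two invariants hold. The register of each sold, non-pending item spells its buyer's name. Every pending item was bought by the most recently visited unreserved agent.

Suppose $t$ unreserved agents have been visited. We can replay the first $t-1$ rounds of $\pi_R$, reading each selected agent's bundle from the completed registers. This identifies the agent of round $t$, whose bundle consists of all the other sold items. The residual setting therefore determines the history of $\pi_R$, and hence our next action.

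On a fixed profile, at most $m$ agents buy under $\pi$. If none of them is in $R$, then $\pi_R$ and $\pi$ have the same outcome. This has probability at least

$$\Big(1-\frac{|R|}{n-m}\Big)^m\ge\Big(1-\frac{2.4B}{n}\Big)^m\ge2^{-5\lambda},$$

where we used $m\le n/6$ and $1-x\ge4^{-x}$ for $x\in[0,\frac12]$. ∎

This guarantee transfers to every nonnegative objective. For a given prior, we can fix the best choice of $R$ and obtain a deterministic policy.

When agents are scarce, a policy can instead guess the bits that it cannot store.

**Proposition 2.** *For $0\le S\le B$, both $\alpha_{\rm wel}(n,m,S)$ and $\alpha_{\rm rev}(n,m,S)$ are at least $2^{S-B-2k}$.*

*Proof.* Fix a deterministic policy $\pi$, and let $b=\lceil\log n\rceil$ and $s=\lfloor S/k\rfloor$. At most $k$ items are ever sold. For each sold item, in order of item index, store the first $s$ bits of its buyer's name. For each item, guess the other $b-s$ bits in advance, uniformly and independently.

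Reconstruct the allocation from these bits and follow $\pi$ by Lemma 1, taking a default action if the reconstruction is inconsistent. On each profile, all relevant guesses are correct with probability at least $2^{-k(b-s)}\ge2^{S-B-2k}$. ∎

Our main theorem shows that these two methods are essentially the best possible.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are constants $c,\lambda_0>0$ such that the following hold.*

*(a) If $n\ge6B$, then $\alpha_{\rm wel}(n,m,0)$ and $\alpha_{\rm rev}(n,m,0)$ are at least $2^{-5\lambda}$.*

*(b) If $\lambda\ge\lambda_0$ and $0\le S\le(1-\varepsilon)B$, then*

$$\alpha_{\rm rev}(n,m,S)\le2^{-c\lambda},\qquad \alpha_{\rm wel}(n,m,S)\le2^{-c\lambda}+\frac1{c\min\{n,B\}}.$$

*(c) If $0\le S\le B$, then $2^{S-B-2k}\le\alpha_{\rm rev}(n,m,S)\le2^{S-B+5n}$.*

The proof is in Appendix A.1. The difficulty in part (b) is that, for $n\gg B$, residual settings vastly outnumber histories, so counting states gives nothing.

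We use two random matchings, both of which must be learned in order to price a valuable item. The first is spread over most of the agents, and learning it leaves few of them unvisited. The second can be read only at prices that encode the first. The policy must therefore use up the agents on which it could write before it obtains the information that it needs to record.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and let $0\le S\le(1-\varepsilon)B$. Along any sequence of markets, each of $\alpha_{\rm wel}$ and $\alpha_{\rm rev}$ tends to $1$ if $n/(m^2\log m)\to\infty$. Each tends to $0$ if and only if $n\to\infty$ and $n=o(m^2\log m)$. Moreover, for sufficiently large $\lambda$:*

- *$\log(1/\alpha_{\rm wel})=\Theta(\min\{\lambda,\log n\})$;*
- *$\log(1/\alpha_{\rm rev})=\Theta(\lambda)$ if $n\ge6B$;*
- *$\alpha_{\rm wel}=\Theta(1/n)$ if $n<6B$.*

*The implicit constants depend only on $\varepsilon$.*

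This corollary and the next two propositions are proved in Appendix A.2.

**Normalizing Values Does Not Help.** The priors behind Theorem 2(b) have very heavy tails. These are not needed to rule out a constant factor.

**Proposition 3.** *Fix $\varepsilon\in(0,1)$ and an integer $L\ge2$. If $\lambda$ is sufficiently large, there is a unit-demand prior with values in $[0,1]$ such that, for both welfare and revenue, $\mathrm{OPT}\ge L^{-L}$ and every policy using $(1-\varepsilon)B$ bits obtains at most $\frac5{L-1}\mathrm{OPT}$.*

**Charging for the Residual Setting.** When $m\gg n$, the set of unsold items itself carries much information. To compare directly with Brero et al. [2021], we now charge for it. Say that a policy uses $S$ bits *in total* if its actions depend only on the round number, a random seed, and a statistic of the history with at most $2^S$ values.

**Proposition 4.** *Let $\mu=\max\{n,m\}$. With unit demand, every policy can be implemented with $k\log(\mu+1)$ bits in total. Conversely, fix $\varepsilon\in(0,1)$ and let $k$ be sufficiently large. There is a unit-demand prior on which every policy using $(1-\varepsilon)k\log\mu$ bits in total obtains at most a fraction $3/(\varepsilon n)$ of $\mathrm{OPT}$ for welfare, and at most a fraction $\mu^{-\varepsilon k/4}$ for revenue.*

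## 5 Conclusion

Exact optimality can require essentially the whole allocation matrix. For approximate optimality, almost all of its bits remain necessary in large markets with $n\ll m^2\log m$, while the remaining agents and items suffice when $n\gg m^2\log m$.

Several questions remain. We have not determined the limiting guarantee when $\lambda$ tends to a positive constant, or the revenue exponent when $n$ is comparable to $B$ and below $6B$. Our hard priors use exponentially many distinct values, and the answer may change when values lie in a small set. Finally, it would be interesting to know whether reinforcement learning discovers policies that use the visiting order as memory.

## References

M. Adamczyk, A. Borodin, D. Ferraioli, B. de Keijzer, and S. Leonardi. Sequential posted price mechanisms with correlated valuations. arXiv:1503.02200, 2015.

G. Brero, A. Eden, M. Gerstgrasser, D. C. Parkes, and D. Rheingans-Yoo. Reinforcement learning of sequential price mechanisms. In *AAAI*, 2021. Extended version: arXiv:2010.01180.

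E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

S. Penumatsa and R. Udwani. Sequential pricing with deadlines and correlated buyers. arXiv:2607.04027, 2026.

L. Peshkin, N. Meuleau, and L. P. Kaelbling. Learning policies with external memory. In *ICML*, 1999.

R. L. Rivest and A. Shamir. How to reuse a "write-once" memory. *Information and Control*, 55:1–19, 1982.

H. Zhang and V. Conitzer. Automated dynamic mechanism design. arXiv:2105.06008, 2021.

## A Omitted Proofs from Section 4

### A.1 Proof of Theorem 2

Lemma 2 reduces mechanism design to guessing a secret. Lemma 3 collects estimates on matchings. Lemma 4 analyzes the construction with two matchings, and Lemma 5 sets its parameters.

A *puzzle* consists of agents, items, and a finitely supported random pair $(\theta,\mathbf v)$. Here $\mathbf v$ is a unit-demand profile, and the *secret* $\theta$ is uniform on a set that we identify with $[N]$.

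A *solver* is a deterministic policy that stops at a time of its choice and announces a guess for $\theta$. It may keep visiting agents after all items are sold. A *move* is an action or a guess. The solver has width at most $W$ if it makes at most $W$ distinct moves at each residual setting.

Let $\gamma(W)$ be the largest success probability of such a solver. The puzzle is *solvable* if some solver, of any width, always succeeds.

**Lemma 2.** *Let $q\ge1$ and $M\ge2$. From a solvable puzzle with $n-q$ agents and at most $m-1$ items, one can construct a unit-demand prior on $n$ agents and $m$ items with the following properties.*

1. *All values are at most $M^N$, and $\mathrm{OPT}\ge1$ for both objectives.*
2. *With $\gamma=\gamma(2^{q+S})$, a policy using $S$ bits obtains at most the following fractions of $\mathrm{OPT}$:*
$$\frac{\gamma+2/M}{1-1/M}\ \text{ for revenue},\qquad \frac{\gamma+1/q+2/M}{1-1/M}\ \text{ for welfare}.$$
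3. *The same bounds hold with $\gamma=n2^S/N$ for policies using $S$ bits in total.*

*Proof.* Scale the puzzle so that every allocation of its items has welfare at most $1$. Add $q$ bidders, one prize, and enough worthless items to reach $m$. Bidders value only the prize, and puzzle agents value only puzzle items.

Draw $\theta$ with probability proportional to $M^{-\theta}$, keeping the conditional law of $\mathbf v$ given $\theta$. Independently, choose a uniformly random bidder $I$. She values the prize at $M^\theta$, and the other bidders value it at $M^{\theta-1}$.

Let $\mathbb E_0$ denote expectation when $\theta$ is uniform instead. For any random variable $X$, we have $\mathbb E[X]=C\,\mathbb E_0[X/M^\theta]$, where $C$ does not depend on $X$. It suffices to compare policies by the latter expectation, so all probabilities below refer to uniform $\theta$.

One policy solves the puzzle and then offers the prize to each bidder at $M^\theta-M^{\theta-1}$. Only $I$ accepts. Its welfare and revenue are at least $(1-1/M)M^\theta\ge1$ on every profile.

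For the upper bounds, it suffices to consider a deterministic policy. Its *refusal run* on $\mathbf v$ is the run in which every bidder is made to answer with the empty bundle. This run does not depend on $I$, and it agrees with the true run until the prize is sold.

For each bidder $i$, define a solver $\Sigma_i$ that simulates the refusal run until $i$ is selected. It then guesses the $s\in[N]$ for which the price of the prize lies in $[M^{s-1},M^s)$, or guesses $1$ if there is none.

Each move of $\Sigma_i$ is determined by an action of the policy. The policy's residual setting at that moment is determined by the solver's residual setting and a subset of the bidders. So $\Sigma_i$ has width at most $2^{q+S}$. If the policy uses $S$ bits in total, then $\Sigma_i$ has at most $n2^S$ possible guesses. In either case, it succeeds with probability at most the stated $\gamma$.

If the prize is sold at a price of at least $M^{\theta-1}$, its buyer is $I$ and $\Sigma_I$ succeeds. Since $I$ is independent of $(\theta,\mathbf v)$, this has probability at most $\gamma$. If it is sold at a lower price, its buyer is the first bidder offered such a price in the refusal run. That bidder is determined by $(\theta,\mathbf v)$, so she is $I$ with probability at most $1/q$.

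The puzzle items contribute at most $1\le M^{\theta-1}$ to either objective. Thus $\mathbb E_0[X/M^\theta]$ is at most $\gamma+2/M$ when $X$ is revenue, and at most $\gamma+1/q+2/M$ when $X$ is welfare. ∎

From now on, matchings may be partial or empty. Let $A(a,r)$ be the number of matchings between $a$ agents and $r$ items. Counting only the maximum matchings and using $(t)_j\ge(t/e)^j$ gives

$$A(a,r)\ge\big(\max\{a,r\}/e\big)^{\min\{a,r\}}.\tag{1}$$

**Lemma 3.** *For $1\le r\le a$, $0\le d\le r$ and $0\le u\le a-r$,*

$$\frac{A(a,r-d)}{A(a,r)}\le(a-r+2)^{-d},\qquad \frac{A(a-u,r)}{A(a,r)}\le e^{-ur/(2a)}.$$

*Proof.* A matching on the first $r-1$ items extends to the last item in at least $a-r+2$ ways, one of which leaves it unmatched. Iterating gives the first bound.

In particular, for $r\le t\le a$, a uniform matching between $t$ agents and $r$ items covers each item with probability at least $1/2$. By symmetry, it covers each agent with probability at least $r/(2t)$. Hence $A(t-1,r)/A(t,r)\le1-r/(2a)$, and iterating gives the second bound. ∎

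In the *matching puzzle* on $a$ agents and $r$ items, the secret is a uniform matching. Each agent values her matched item, if any, at $1$ and all others at $0$. Visiting everyone at price $1/2$ solves it. There are at most $2^{a+r}$ residual settings, so

$$\gamma(W)\le\frac{W\,2^{a+r}}{A(a,r)}.\tag{2}$$

The *locked puzzle* has two parts, and agents have value zero for the items of the other part.

- The first part is a matching puzzle on $n_1$ *key agents* and $m_1$ *key items*. We identify its secret with an integer $z\in[A(n_1,m_1)]$.
- The second part has $n_2$ *locked agents* and *locked items* numbered $1,\dots,m_2$. Let $y$ be a uniform matching between them, independent of $z$. Locked agent $i$ values locked item $j$ at $jz$, plus a *bonus* of $1/2$ if $(i,j)\in y$.

The secret is $(z,y)$. The puzzle is solvable: learn $z$, and then visit the locked agents with price $jz+1/4$ on each item $j$.

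**Lemma 4.** *Let $u,\ell,d$ be positive integers with $m_1+u\le n_1$, $m_2+\ell\le n_2$ and $d\le m_2$. The locked puzzle satisfies*

$$
\begin{aligned}
\gamma(W)\le{}&2e^{-\ell m_2/(2n_2)}+(n_2-m_2+2)^{-d}\\
&+\frac{2\ell m_2}{n_2}(\ell m_2+1)^{d-1}e^{-um_1/(2n_1)}
+\frac{W\,2^{u+m_1+m_2}(n_2+1)^\ell}{A(n_2,m_2)}.
\end{aligned}\tag{3}
$$

*Proof.* Fix a solver of width at most $W$. A *locked visit* is a visit to a locked agent. It is a *hit* if her response differs from what she would choose without her bonus. Raising the value of one item can change her choice only to that item. So at a hit, she buys the item matched to her in $y$.

The *blank run* for $z$ is the run with no bonuses. The true run agrees with it until the first hit. We need two observations.

*Each offer allows a hit on a given item for at most two keys.* Fix a history at which a locked agent is selected, with prices $p$, and fix an available locked item $j$ with finite price. Treat buying nothing as option $0$, with $p_0=0$. A hit on $j$ requires

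$$0\le\max_{l\ne j}\big((l-j)z-p_l+p_j\big)\le\tfrac12,$$

where $l$ ranges over $0$ and the available locked items with finite prices.

When $z$ increases by one, the maximum over $l<j$ decreases by at least one. The maximum over $l>j$, if there is such an $l$, increases by at least one. Each of these two maxima therefore lies in $[0,\frac12]$ for at most one integer $z$. So at most two values of $z$ allow this hit.

*The key and the hits determine the guess.* The *transcript* of a run is the set of pairs $(s,j)$ such that the $s$-th locked visit is a hit on item $j$. It is a matching between $[n_2]$ and $[m_2]$. Every response other than a hit is determined by $z$ and the preceding history. So $z$ and the transcript determine the run and its guess.

Consequently, if an event allows at most $F$ transcripts for each $z$, then the probability that it occurs and the solver succeeds is at most $F/A(n_2,m_2)$.

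We now cover all runs by five events.

**$E_1$: there is no hit among the first $\ell$ locked visits.** This includes runs with no hit at all. There are at most $A(n_2-\ell,m_2)$ such transcripts. By Lemma 3, success together with $E_1$ has probability at most $e^{-\ell m_2/(2n_2)}$.

**$E_2$: at least $\ell$ locked agents are unvisited when the solver stops.** The transcript uses only visit numbers in $[n_2-\ell]$, so the same bound applies.

**$E_3$: there is a hit, and at least $d$ locked items are sold before the first hit.** Given $z$, the transcript avoids the first $d$ locked items sold in the blank run. This leaves at most $A(n_2,m_2-d)$ transcripts. By Lemma 3, success together with $E_3$ has probability at most $(n_2-m_2+2)^{-d}$.

**$E_4$: neither $E_1$ nor $E_3$ occurs, and at least $u$ key agents are unvisited at the first hit.** We count the histories, over all $z$, that can immediately precede this hit. Since the solver is deterministic, such a history can be replayed from three pieces of data:

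- the number $s\le\ell$ of the locked visit about to take place;
- the responses of the key agents, which form a matching between key visit numbers in $[n_1-u]$ and key items;
- the responses of the locked agents, which form a matching of size at most $d-1$ between $[\ell]$ and $[m_2]$.

So there are at most $\ell\,A(n_1-u,m_1)(\ell m_2+1)^{d-1}$ such histories.

Fix one of them, let $i$ be the agent it selects, and fix a locked item $j$. A hit on $j$ at this history requires that $z$ take one of two values and that $(i,j)\in y$. By symmetry, $\Pr[(i,j)\in y]\le1/n_2$. Since $z$ and $y$ are independent, the two requirements hold together with probability at most $2/(n_2A(n_1,m_1))$.

Summing over histories and items, and applying Lemma 3, bounds $\Pr[E_4]$ by the third term of (3).

**$E_5$: none of $E_1,\dots,E_4$ occurs.** Then there is a hit, and fewer than $u$ key agents are unvisited at the first hit. Fix $z$ for which $E_5$ is possible. Let $U_z$ be the set of unvisited key agents in the blank run at the first moment when fewer than $u$ remain. On $E_5$, the true run agrees with the blank run up to that moment.

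Thus, when the solver stops, the unvisited key agents form a subset of $U_z$, and fewer than $\ell$ locked agents are unvisited. For this $z$, there are at most $2^u(n_2+1)^\ell\,2^{m_1+m_2}$ possible final residual settings. Each allows at most $W$ guesses, and each guess is correct for at most one $y$. So success together with $E_5$ has probability at most the last term of (3). ∎

**Lemma 5.** *Fix $\varepsilon\in(0,1)$ and let $\delta=\varepsilon/10$. There is $c'>0$ such that the following holds for all sufficiently large $\lambda$. For every integer $q$ with $1\le q\le\delta\min\{n,B\}$, some solvable puzzle with exactly $n-q$ agents and at most $m-2$ items satisfies*

$$\gamma\big(2^{q+(1-\varepsilon)B}\big)\le2^{-c'\lambda}.$$

*Proof.* Asymptotic notation refers to $\lambda\to\infty$ with $\varepsilon$ fixed, and is uniform in the other parameters. Since $\lambda\le k^2$, both $k$ and $n$ tend to infinity. Hence $k=o(B)$ and $\log n=o(B)$. Also $\lambda\le B$. Put $W=2^{q+(1-\varepsilon)B}$.

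*Case 1: $n\le\varepsilon B/2$.* Take the matching puzzle with $a=n-q$ and $r=\min\{a,m-2\}$. Then $a\ge0.9n$ and $(1-\delta)k-2\le r\le k$. By (1), $\log A(a,r)\ge(1-\delta-o(1))B$. By (2),

$$\log\gamma(W)\le(1-\varepsilon)B+n+k-(1-\delta-o(1))B\le-(0.4\varepsilon-o(1))B,$$

which suffices.

*Case 2: $n>\varepsilon B/2$.* Now $k<2n/(\varepsilon\log n)$. Take the locked puzzle with

$$m_1=\lceil\delta k\rceil,\qquad m_2=k-m_1-2,\qquad n_2=k+\Big\lceil\frac n{\log n}\Big\rceil,\qquad n_1=n-q-n_2,$$

and apply Lemma 4 with

$$\ell=\lceil\delta k\rceil,\qquad u=\lceil\delta^2B\rceil,\qquad d=\Big\lceil\frac{\delta^3\lambda}{8\ln n}\Big\rceil.$$

We check its hypotheses. We have $n_2=\Theta(n/\log n)$, so $n_1\ge n/2$ for large $\lambda$, while $m_1+u\le\delta n/5+o(n)$. Next, $m_2+\ell=k-2\le n_2$. Finally, $\lambda/\ln n\le k/\ln2$, so $d\le1+\delta^3k\le m_2$.

It remains to bound the four terms of (3).

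1. Since $\ell m_2=\Theta(k^2)$, we have $\ell m_2/n_2=\Theta(\lambda)$. The first term is $e^{-\Omega(\lambda)}$.
2. Since $n_2-m_2\ge n/\log n\ge\sqrt n$, the second term is at most $n^{-d/2}\le e^{-\delta^3\lambda/16}$.
3. We have $(\ell m_2+1)^{d-1}\le n^{2(d-1)}\le e^{\delta^3\lambda/4}$ and $um_1/(2n_1)\ge\delta^3\lambda/2$. The third term is $O(\lambda)\,e^{-\delta^3\lambda/4}$.
4. The logarithm of the last numerator is at most $(1-\varepsilon+3\delta+o(1))B$. Its denominator is at least $(n_2-m_2)^{m_2}\ge(n/\log n)^{m_2}=2^{(1-\delta-o(1))B}$. The last term is at most $2^{-(0.6\varepsilon-o(1))B}$.

Their sum is $2^{-\Omega(\lambda)}$. ∎

*Proof of Theorem 2.* Part (a) follows from Proposition 1.

For part (b), take $q=\lfloor\delta\min\{n,B\}\rfloor$. Apply Lemma 2 to the puzzle of Lemma 5 and let $M\to\infty$. This gives $\alpha_{\rm rev}\le2^{-c'\lambda}$ and $\alpha_{\rm wel}\le2^{-c'\lambda}+1/q$, so $c=\min\{c',\delta/2\}$ works.

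The lower bound in part (c) is Proposition 2. For the upper bound, apply Lemma 2 with $q=1$ to the matching puzzle on $n-1$ agents and $k-1$ items, and let $M\to\infty$. We have $A(n-1,k-1)\ge(n)_k/n\ge(n/e)^k/n$. By (2),

$$\alpha_{\rm rev}\le2^{S+n+k}\,n\,e^k\,2^{-B}\le2^{S-B+5n}.\qquad∎$$

### A.2 Proofs of Corollary 1 and Propositions 3 and 4

*Proof of Corollary 1.* Let $x=n/(m^2\log m)$. If $n\le m$, then $\lambda=n\log n$ and $x\le1/n$. If $n>m$, then

$$\frac1x\le\lambda=\frac{\log n}{x\log m}\le\frac{3+\max\{0,\log x\}}x.$$

So $x\to\infty$ implies $\lambda\to0$. Also, $\lambda\to\infty$ if and only if $n\to\infty$ and $x\to0$.

If $\lambda\le1/3$, then $n=kB/\lambda\ge6B$. Hence both guarantees tend to $1$ as $\lambda\to0$, by Theorem 2(a).

Since $B^2\ge kB=\lambda n$, we have $\min\{n,B\}\ge\sqrt n$ whenever $\lambda\ge1$. Hence both guarantees tend to $0$ as $\lambda\to\infty$, by Theorem 2(b).

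If $n<6B$, then $\lambda>k/6>n/(36\log n)$. So when $\lambda$ is bounded, either Theorem 2(a) applies, or $n$ is bounded and Proposition 2 applies. In both cases the guarantees stay away from zero.

For the three estimates, combine Theorem 2(a) and (b) with $\alpha_{\rm wel}\ge1/n$ and $\min\{n,B\}\ge\sqrt n$. When $n<6B$, use in addition that $2^{-c\lambda}=O(1/n)$ and $\min\{n,B\}>n/6$. ∎

*Proof of Proposition 3.* Let $S=(1-\varepsilon)B$. For large $\lambda$, Lemma 5 with $q=2L$ gives a solvable puzzle with $n-2L$ agents, at most $m-2$ items, and $\gamma(2^{2L+S})\le1/L$. Let $\theta\in[N]$ be its secret.

We build a second puzzle whose secret has only $L$ values. Add $L$ *relay agents* and one *relay item*. They value only this item, and no one else values it. The new secret $s$ is uniform on $[L]$ and independent of the first puzzle. Relay agent $s$ values the relay item at $\theta+1$, and the other relay agents value it at $\theta$. The new puzzle is solvable: learn $\theta$ and post the price $\theta+\frac12$.

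Fix a solver of width at most $2^{L+S}$ for the new puzzle. For each relay agent $i$, define a solver $\Sigma_i$ for the first puzzle. It simulates the given solver with all relay agents refusing. When $i$ is offered the relay item at price $p$, it guesses $\lfloor p\rfloor$. If no such offer is made, or this guess is not in $[N]$, it guesses $1$. As in Lemma 2, $\Sigma_i$ has width at most $2^{2L+S}$, so it succeeds with probability at most $1/L$.

Compare the true run with the run in which every relay agent has value $\theta$. They differ only if agent $s$ is offered the unsold relay item at a price in $[\theta,\theta+1)$. In that case $\Sigma_s$ succeeds, so the runs differ with probability at most $1/L$. The second run is independent of $s$, so it guesses $s$ with probability at most $1/L$. The given solver therefore succeeds with probability at most $2/L$.

Apply Lemma 2 to the new puzzle with $q=M=L$. Both ratios are at most $(5/L)/(1-1/L)=5/(L-1)$. All values are at most $L^L$, and $\mathrm{OPT}\ge1$. Dividing all values by $L^L$ finishes the proof. ∎

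*Proof of Proposition 4.* There are at most $(\mu+1)^k$ unit-demand allocations. The first claim follows by applying Lemma 1 for each value of the random seed.

For the converse, let $q=\lceil\varepsilon n/2\rceil$ and take the matching puzzle on $n-q$ agents and $m-1$ items. Its smaller side has size at least $(1-\varepsilon/2)k-1$, and its larger side has size at least $\mu/4$. By (1), as $k\to\infty$,

$$\log N\ge(1-\varepsilon/2-o(1))\,k\log\mu.$$

For $S=(1-\varepsilon)k\log\mu$ and large $k$, this gives $n2^S/N\le\mu^{-\varepsilon k/3}$.

Apply the third part of Lemma 2 with $M$ sufficiently large. The revenue ratio is at most $\mu^{-\varepsilon k/4}$. The welfare ratio is at most $2/(\varepsilon n)+\mu^{-\varepsilon k/4}$, which is at most $3/(\varepsilon n)$ once $k\ge4/\varepsilon$. ∎
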